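# Threshold Circuits for Pattern Recognition: The Tradeoff between Gates and Total Wire Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Legenstein and Maass studied the problem of deciding whether one local feature occurs to the left of another in an array of length $n$. They solved it with $2\lceil\log n\rceil+1$ threshold gates and total wire length $O(n\log n)$, and proved that about $\frac16\log n$ gates are necessary. We show that every feedforward threshold circuit for this problem needs $2\log n-O(\log\log n)$ gates, which settles the leading constant. We also determine, for every $s\ge 2\lceil\log n\rceil+1$, the least total wire length attainable with at most $s$ gates. In their layout model, where input ports may be placed freely in the plane, it is
$$\Theta\Big(n\log\Big(2+\frac{n}{s^2\log n}\Big)\Big).$$
In particular, $\Theta(\sqrt{n/\log n})$ threshold gates are necessary and sufficient for linear total wire length. Weights are unrestricted throughout. The circuits constructed have constant depth, and the lower bounds hold for every depth.

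## 1 Introduction

A visual system first detects local features and then has to decide how they are arranged in space. A physical circuit for the second stage consumes both gates and wire, and a design that saves one of these resources may waste the other. Legenstein and Maass (2001) introduced a benchmark for such circuits. Detectors $a_1,\dots,a_n$ for one feature and $b_1,\dots,b_n$ for another report on the positions of a linear array, and the task is to compute

$$P^n_{LR}(a,b)=1\iff a_i=b_j=1\text{ for some }i<j .$$

This article determines how gates and wire can be exchanged for this function.

We consider feedforward circuits of threshold gates. Such a gate outputs 1 on inputs $x_1,\dots,x_k\in\{0,1\}$ exactly when $\sum_i w_ix_i\ge w_0$, where the $w_i$ are arbitrary reals. Logarithms have base 2, and $[n]=\{1,\dots,n\}$. Wire is measured in the model of Legenstein and Maass:

*Ports and gates occupy distinct points of the unit grid in the plane, chosen by the designer. A gate with $k>2$ inputs occupies $k$ points joined by a wire, and any of them can receive an input or deliver the output. A smaller gate occupies one point. Wires may branch and cross. The total wire length of a circuit is the least possible sum of the lengths of all wires, including those inside gates.*

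Legenstein and Maass (2001) proved three results.

- $P^n_{LR}$ has a circuit of depth 2 with $2\lceil\log n\rceil+1$ threshold gates and total wire length $O(n\log n)$.
- Every threshold circuit for it has at least $\lfloor\log_{64}n\rfloor$ gates.
- If winner-take-all gates are allowed, which mark the largest of their weighted inputs, then three gates and total wire length $O(n)$ suffice.

Later work examined the relation between size and energy for this function (Suzuki et al., 2013), and a two-dimensional variant (Uchizawa et al., 2016). We know of no earlier improvement of the lower bound on the number of gates, and of no superlinear lower bound on the total wire length of small threshold circuits for $P^n_{LR}$.

Theorem 2.1 constructs, for every $s\ge2\lceil\log n\rceil+1$, a circuit of constant depth with at most $s$ gates and total wire length $O(n\log(2+n/(s^2\log n)))$. It has large weights, as does the earlier threshold circuit, and it uses the freedom of the model to arrange the input ports in several rows. Theorem 2.2 raises the lower bound on the number of gates to $2\log n-O(\log\log n)$. Theorem 2.3 shows that the wire length in Theorem 2.1 is optimal up to a constant factor for every $s$, at any depth. It follows that at linear total wire length, the three gates of the winner-take-all circuit do the work of $\Theta(\sqrt{n/\log n})$ threshold gates.

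Several tools come from other areas. The construction adapts the detecting matrices used for coin weighing (Lindström, 1965; Cantor and Mills, 1966), in a Fourier form like that of Bshouty (2009). The lower bounds use the fact that sums of few numbers have few orders of magnitude, which goes back to Moulton (2001) and Develin (2001); see Grozev (2026) for recent bounds. They also use maximal sets with separated subset sums, as in inverse Littlewood–Offord theory (Tao and Vu, 2009). We prove the versions needed here. Apart from the circuit of Legenstein and Maass, the only outside result on which the proofs rely is the discrepancy theorem of Beck and Fiala (1981).

## 2 Gates and Wire Length for Pattern Detection in 1-Dimensional Maps

We begin with the construction. It saves wire by finding the leading digits of the position of a feature while reading each input only three times.

**Theorem 2.1.** *For $n\ge2$ and $s\ge2\lceil\log n\rceil+1$, the function $P^n_{LR}$ has a feedforward circuit of constant depth with at most $s$ threshold gates and total wire length*
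$$O\Big(n\log\Big(2+\frac{n}{s^2\log n}\Big)\Big).$$

**Proof:** If $n$ is bounded or $s<n^{1/3}$, the claimed bound has order $n\log n$, and the circuit of Legenstein and Maass suffices. For the other cases we build a circuit with two integer parameters, an even $\kappa\ge2$ and $t\ge0$, which are chosen at the end. Put
$$m=2^\kappa,\qquad h=t+3,\qquad L=\lfloor\kappa/(2h)\rfloor+1 .$$

A *cell* consists of $2^t$ consecutive positions, a *row* of $m$ consecutive cells, and a *block* of $L$ consecutive rows. The parts of each unit are numbered from 0. There is one block for each $S\subseteq[\kappa]$ with $|S|\ge\kappa/2$, and the blocks are ordered from left to right by decreasing $\nu(S)=\sum_{x\in S}2^x$. The number of blocks lies between $m/2$ and $m$. Row $j$ of block $S$ is called $(S,j)$. Let $M$ be the total number of rows, and let $n^*=Mm2^t$ be the number of positions.

We compute $P^{n^*}_{LR}$. It does not depend on $a_{n^*}$ or $b_1$, so we replace these by the constant 1. Then the leftmost 1 of $a$ and the rightmost 1 of $b$ always exist, and it suffices to compare their positions. Below we compute in binary the block, row and cell numbers of the leftmost 1 of $a$, and its offset in the cell. A mirror image of this circuit treats $b$. The two positions are affine functions of the computed bits, so one more gate compares them.

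We use an observation of Legenstein and Maass. Any Boolean function of the position of the first 1 in a nonzero bit vector $z$ is computed by one gate $\sum_i\pm2^{-i}z_i\ge0$ with suitable signs. We call this a *leading-one gate*.

**step 1: the block.** For each block $S$, one gate computes the OR $z_S$ of its $a$-variables. Let $S^*$ be the first block with $z_{S^*}=1$. From the $z_S$, we compute the number of this block and the characteristic vector of the set $S^*$ with $O(\kappa)$ leading-one gates.

**step 2: the row.** Let $A(S,j)$ be the number of ones of $a$ in row $(S,j)$. For each $j<L$ use the gate
$$\sum_S(4n^*)^{\nu(S)}\big(2A(S,j)-z_S\big)\ge0 .$$
Blocks before $S^*$ contribute 0. The bracket for $S^*$ is at least 1 if $A(S^*,j)>0$, and is $-1$ otherwise. All brackets have absolute value at most $2n^*$, so the term of $S^*$ outweighs all later terms together. Thus the gate fires exactly when row $(S^*,j)$ contains a 1. Leading-one gates now give the first such $j$, called $j^*$, in binary.

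**step 3: a threshold for the row.** Let $S^\circ$ consist of the $hj^*$ smallest elements of $S^*$. This is possible because $hj^*\le\kappa/2$. We have $x\in S^\circ$ exactly when $x\in S^*$ and $|S^*\cap[x]|\le hj^*$. So $2\kappa$ gates compute the characteristic vector of $S^\circ$. For $U\subseteq[\kappa]$ define
$$Y(U)=\begin{cases}(-1)^{|U\cap S^*|},&\text{if }U\cap S^\circ=\emptyset,\\0,&\text{otherwise.}\end{cases}$$

For a single $U$, the two bits stating that $Y(U)=1$ and that $Y(U)=-1$ can be computed in constant depth with $O(\kappa)$ gates. Here we use that the parity of a sum is the alternating sum of the tests "sum $\ge i$". Compute these bits for the $O(\sqrt m)$ sets $U$ contained in the lower or the upper half of $[\kappa]$. A general $U$ with halves $U_1,U_2$ satisfies $Y(U)=Y(U_1)Y(U_2)$, which is a linear combination of the outputs of four AND gates. Hence $O(m)$ gates make all $Y(U)$ available as linear combinations of gate outputs.

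The same then holds for
$$T=\sum_{U\subseteq[\kappa]}\omega_UY(U),\qquad\text{where}\quad \omega_U=2^{-\kappa}\sum_{Z\subseteq[\kappa]}\Lambda^{\nu(Z)}(-1)^{|U\cap Z|},\quad\Lambda=2^{\kappa+h}.$$
The sum $\sum_UY(U)(-1)^{|U\cap Z|}$ equals $2^{\kappa-|S^\circ|}$ if $Z$ and $S^*$ agree outside $S^\circ$, and is 0 otherwise. Therefore
$$T=2^{-hj^*}\sum_{S^*\setminus S^\circ\subseteq Z\subseteq S^*}\Lambda^{\nu(Z)} .$$
This value depends only on the row $(S^*,j^*)$. Write $T(S,j)$ for the value belonging to row $(S,j)$, and put $T_0(S,j)=2^{-hj}\Lambda^{\nu(S)}$. Then $T_0(S,j)\le T(S,j)<2T_0(S,j)$. From each row to the next, also across blocks, $T_0$ falls by a factor of at least $2^h$. Hence
$$\sum_{(S',j')\text{ after }(S,j)}T(S',j')<4\cdot2^{-h}T_0(S,j)<2^{-t}\,T(S,j).\tag{1}$$

**step 4: the cell.** Let $A(S,j,q)$ be the number of ones of $a$ in cell $q$ of row $(S,j)$. For each $q<m$ use the gate
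$$\sum_{(S,j)}T(S,j)\,A(S,j,q)-T\ge0 .$$
Here the $T(S,j)$ are fixed weights, and $T$ is supplied by step 3. If cell $q$ of row $(S^*,j^*)$ contains a 1, the gate fires. Otherwise only later rows contribute, each with $A(S,j,q)\le2^t$, and by (1) the gate does not fire. Leading-one gates give the first $q$ whose gate fires.

**step 5: the offset.** The $t$ bits of the offset are computed by $t$ leading-one gates that read all of $a$.

The whole circuit has constant depth and at most $C(m+t)$ gates, for an absolute constant $C$. Each input feeds $t+3$ gates: one in each of steps 1, 2 and 4, and $t$ in step 5.

**The layout.** Place the $M$ rows of $a$-positions beneath one another. Give each position a vertical strip of $t+4$ grid points, one for its port and one for each gate that it feeds, in the same order in all strips. The array has width $w=m2^t$ and height $w'=M(t+4)$. The wires along the strips have total length $O(n^*(t+1))$.

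The array points of any one gate form horizontal runs, which are whole rows or cells. The runs of all gates have total length $O(n^*(t+1))$. Those of one gate all start in the same grid column, so one vertical wire of length at most $w'$ joins them. The array for $b$ is placed alongside.

Next to the arrays put a square of side $O(m+t)$ in which each gate owns a row and a column. The gate receives the outputs of other gates in its row, and distributes its own output along its column. For one gate, the vertical wire, the row, the column and the links between these parts have length $O(w+w'+m+t)$. Since $M\ge m/2$ and $m+t\le m(t+1)\le w$, the sum over all gates is
$$O\big(m(t+1)(m2^t+M(t+4))\big)=O(n^*(t+1)).$$
So the total wire length is $O(n^*(t+1))$.

**The parameters.** Let $m$ be the largest power of 4 with $2Cm\le\min(s,\sqrt{n/\log n})$. Then $m=\Omega(n^{1/3})$ and $\kappa=\Theta(\log n)$. Regard $n^*$ as a function of $t$, and take the least $t$ with $n^*(t)\ge n$. Padding with zeros gives a circuit for $P^n_{LR}$. It has at most $s$ gates, since $t\le\log n\le m$.

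From $n^*(0)=O(m^2\kappa)=O(n)$ and $n^*(t+1)\le2n^*(t)$ we get $n^*=O(n)$. If $t\ge1$, then
$$n>n^*(t-1)=\Omega\big(m^2\kappa\,2^t/(t+2)\big).$$
Thus in all cases $t+1=O(\log(2+n/(m^2\kappa)))=O(\log(2+n/(s^2\log n)))$. ∎

The next result shows that the range of $s$ in Theorem 2.1 cannot be extended by more than a lower order term.

**Theorem 2.2.** *Every feedforward threshold circuit for $P^n_{LR}$, of any depth and with any real weights, has at least $2\log n-12\log\log n-O(1)$ gates.*

A decision tree with threshold queries can locate the leftmost $a$ with $\lceil\log n\rceil$ queries and finish with one more. A proof of the factor 2 must therefore exploit a special feature of circuits. We use that earlier gates influence a later gate only through a fixed linear form. We find a long interval on which the gates split into two groups. For suitable inputs, only the first group can help to locate the leftmost $a$, and each of its gates supplies just one bit, whatever the earlier gates report. The same holds for the second group and the rightmost $b$.

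We first fix notation and establish three properties of weights. They are also used for Theorem 2.3.

In both lower bounds we work with the function $F^n$ that is 1 exactly when $a_i=b_j=1$ for some $i\le j$ in $[n]$. It arises from $P^{n+1}_{LR}$ by dropping $a_{n+1}$ and $b_1$ and shifting the indices of $b$. The change of $n$ by one affects neither bound, and we may assume that $n$ is large. Number the gates $1,\dots,s$ in topological order. Gate $g$ fires when
$$\sum_iu_{g,i}a_i+\sum_jv_{g,j}b_j\ \ge\ \theta_g(y):=\theta_{g,0}+\sum_{1\le g'<g}\theta_{g,g'}y_{g'},$$
where $y\in\{0,1\}^{g-1}$ lists the outputs of the earlier gates.

Fix an integer $K\ge1$. The *spread* $\operatorname{sp}(w_i:i\in J)$ of a family of reals is the largest $\rho$ such that, for some $K$ indices in $J$, the $2^K$ subset sums are pairwise at least $\rho$ apart. These indices are a *witness*. If $|J|<K$, the spread is 0. Enlarging $J$ cannot decrease the spread. A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$.

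**property 1:**

*(a) If $\operatorname{sp}(w_i:i\in J)\le\rho$, there is a set $J_0\subseteq J$ with $|J_0|<K$ such that every $w_i$, $i\in J$, is within $\rho$ of a signed sum of $(w_j)_{j\in J_0}$.*

*(b) If $\operatorname{sp}(w_i:i\in J)\ge\rho$ and the $x_i$ are independent uniform bits, then $\Pr[\,|\sum_{i\in J}w_ix_i-c|<\rho/2\,]\le2^{-K}$ for every real $c$.*

For (a), take a maximal $J_0$ whose subset sums are pairwise more than $\rho$ apart. Then $|J_0|<K$. For $i\in J\setminus J_0$, two distinct subsets of $J_0\cup\{i\}$ have sums within $\rho$ of each other. Exactly one of them contains $i$, which gives the signed sum. For (b) we may assume $\rho>0$. Fix the bits outside a witness. At most one setting of the other $K$ bits puts the sum into a given open interval of length $\rho$.

For each gate $g$ define
$$\alpha_g(k)=\operatorname{sp}(u_{g,i}:i>k),\qquad\beta_g(k)=\operatorname{sp}(v_{g,j}:j<k),\qquad\sigma_g=\min_{k\in[n]}\max(\alpha_g(k),\beta_g(k)).$$
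Let $k_g$ be a position where the minimum is attained.

**property 2:** *There is a set $R_g\subseteq[n]$ with $k_g\in R_g$ and $|R_g|\le4K$ such that:*

*(a) For every $k\in[n]$, one of the families $(u_{g,i}:i\in R_g,\ i>k)$ and $(v_{g,j}:j\in R_g,\ j<k)$ has spread at least $\sigma_g$.*

*(b) Every $u_{g,i}$ with $i\ge k_g$ is within $\sigma_g$ of a signed sum of $(u_{g,r})_{r\in R_g}$. Every $v_{g,j}$ with $j\le k_g$ is within $\sigma_g$ of a signed sum of $(v_{g,r})_{r\in R_g}$.*

Both $\alpha_g(k_g)$ and $\beta_g(k_g)$ are at most $\sigma_g$. So (b) holds once $R_g$ contains $k_g$ and the two sets given by property 1(a). Part (a) is trivial if $\sigma_g=0$. Otherwise add a witness for the largest $k\in[n]$ with $\alpha_g(k)\ge\sigma_g$, and one for the smallest $k\in[n]$ with $\beta_g(k)\ge\sigma_g$, where these exist. Each witness serves all $k$ that satisfy its inequality, and every $k$ satisfies one of the two.

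**property 3:** *Let $Q$ be the set of linear combinations, with coefficients in $\{-2,\dots,2\}$, of a list of $r$ reals, where $1\le r\le n^2$. Then $(0,\infty)$ can be partitioned into $O(r\log n)$ intervals, called classes, of two kinds. A **narrow** class has the form $[\lambda,2\lambda)$. For every $x$ in a **void** class, no $q\in Q$ satisfies $x/n^3\le|q|\le n^3x$.*

Put $X=8r+1$. Suppose that $q_1,\dots,q_{2r}\in Q$ are nonzero and satisfy $|q_{i+1}|\ge X|q_i|$. Let $z_i\in\mathbb Z^r$ be their coefficient vectors. For $x\in\{0,\dots,X-1\}^{2r}$, the vector $\sum x_iz_i$ takes at most $(8r(X-1)+1)^r<X^{2r}$ values. Two choices of $x$ therefore give the same vector. Their difference is a nontrivial integer relation $\sum x_iq_i=0$ with $|x_i|\le X-1$. For the last $i$ with $x_i\ne0$ we obtain
$$|q_i|\le(X-1)\sum_{j<i}|q_j|<|q_i|,$$
a contradiction.

A greedy choice thus covers the nonzero values $|q|$ by fewer than $2r$ intervals $[x,Xx)$. Take as narrow classes the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that meet one of the enlarged intervals $[x/n^3,n^3Xx]$. The components of the remainder are void.

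**Proof of Theorem 2.2:** Assume $s\le2\log n$, and set $K=\lceil5\log n\rceil$.

**step 1: choice of an interval.** For each gate $g$, apply property 3 to the list consisting of $\sigma_g$, the coefficients of $\theta_g$ (including $\theta_{g,0}$), and all $u_{g,i},v_{g,i}$ with $i\in R_g$. This gives a set $Q_g$ and $O(\log^2n)$ classes. Count $\{0\}$ as one further class. Put $\alpha'_g=\max(\sigma_g,\alpha_g)$ and $\beta'_g=\max(\sigma_g,\beta_g)$. Mark a position $k$ if, for some $g$, one of the following holds:

- $k\in R_g$;
- $\alpha'_g(k-1)$ and $\alpha'_g(k)$ lie in different classes of $g$;
- $\beta'_g(k)$ and $\beta'_g(k+1)$ lie in different classes of $g$.

Since $\alpha'_g$ and $\beta'_g$ are monotone, only $O(\log^3n)$ positions are marked. Hence there is an unmarked interval $I=\{p+1,\dots,p'\}$ of length $\Omega(n/\log^3n)$. Let $\mathcal A$ be the set of gates with $k_g>p'$. All other gates have $k_g\le p$. We will show
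$$2^{|\mathcal A|}=\Omega(n/\log^6n).\tag{2}$$
Reflecting the array and exchanging $a$ with $b$ preserves $F^n$ and the construction so far, and exchanges $\mathcal A$ with its complement. So (2) also holds for the complement, and the theorem follows.

Put $\rho_g=\alpha'_g(p')$ and $\rho'_g=\alpha'_g(p)$. These two numbers lie in the same class, and $\sigma_g\le\rho_g\le\rho'_g$. Call $g$ *steep* if $\rho'_g>2\rho_g$. In that case their common class is void. Every steep gate belongs to $\mathcal A$, because $k_g\le p$ implies $\rho_g=\rho'_g=\sigma_g$.

**step 2: many patterns with almost equal sums.** For $A\subseteq I$ write $u_g(A)=\sum_{i\in A}u_{g,i}$. We construct $N=\Omega(n/\log^6n)$ nonempty sets $A_1,\dots,A_N\subseteq I$ with strictly increasing minima such that
$$|u_g(A_\ell)-u_g(A_{\ell'})|\le\rho'_g/8\qquad\text{for all }g,\ell,\ell'.\tag{3}$$

The family $(u_{g,i})_{i\in I}$ has spread at most $\rho'_g$. By property 1(a) and rounding, there is a set $J_g$ of fewer than $K$ indices such that, for every $i\in I$,
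$$u_{g,i}=\sum_{j\in J_g}c_{g,i,j}\,u_{g,j}+f_{g,i}\frac{\rho'_g}{8n}+e_{g,i}.$$
Here $c_{g,i,j}\in\{-1,0,1\}$, the $f_{g,i}$ are integers with $|f_{g,i}|\le8n$, and $0\le e_{g,i}\le\rho'_g/(8n)$.

Collect the integers $c_{g,i,j}$ and $f_{g,i}$, for all $g$ and $j$, into a vector $\varphi_i$. Call $\sum_{i\in A}\varphi_i$ the *fingerprint* of $A$. Sets with equal fingerprints satisfy (3). There are at most $2^H$ fingerprints, where $H=\lceil sK\log(16n^2+1)\rceil=O(\log^3n)$.

For $p<k\le p'+1$, let $V_k$ be the set of fingerprints of subsets of $\{k,\dots,p'\}$. These sets are nested, with sizes between 1 and $2^H$. Put $B=\lfloor|I|/H\rfloor$. Among $H$ consecutive stretches of length $B$ there is one, starting at some $k_0$, with $|V_{k_0}|\le2|V_{k_0+B}|$. For $k_0\le k<k_0+B$, the sets with minimum $k$ have the fingerprints $\varphi_k+V_{k+1}$, and these make up at least half of $V_{k_0}$. So some fingerprint occurs for at least $B/2$ values of $k$. This gives the sets $A_\ell$.

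**step 3: a random background.** Choose the $a_i$ with $i>p'$ and the $b_j$ with $j\le p$ independently and uniformly. Let $\xi_g$ be their contribution to the sum of gate $g$. For $k\in I$, let $x(\ell,k)$ be the input with this background, with $a_i=1$ for $i\in A_\ell$, with $b_k=1$, and with all other variables 0. Then
$$F^n(x(\ell,k))=1\iff\min A_\ell\le k .$$
On this input, gate $g$ tests whether $u_g(A_\ell)\ge\tau_g(y,k)$, where
$$\tau_g(y,k)=\theta_g(y)-v_{g,k}-\xi_g .$$
We call these numbers, for all $y\in\{0,1\}^{g-1}$ and $k\in I$, the *thresholds* of $g$.

The weights of $g$ on the background variables have spread at least $\rho_g$. If $\rho_g=\alpha_g(p')$, this holds by definition. If $\rho_g=\sigma_g$, it follows from property 2(a), since $R_g$ misses $I$. Now apply property 1(b) and a union bound, noting that $s\,n^2\,2^s\,2^{-K}<1$. We can fix the background so that
$$|u_g(A_\ell)-\tau_g(y,k)|\ge\rho_g/2\qquad\text{for all }g,\ell,y,k.\tag{4}$$

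**step 4: what one gate can distinguish.** Call $\ell$ and $\ell'$ *equivalent at $g$* if the test against each threshold of $g$ has the same result for $u_g(A_\ell)$ as for $u_g(A_{\ell'})$.

**case 1: $g$ is not steep.** By (3), the values $u_g(A_\ell)$ differ by at most $\rho_g/4$. If $\rho_g=0$, they are equal. Otherwise no threshold lies between them, by (4). So all indices are equivalent at $g$.

**case 2: $g$ is steep.** The interval $[\rho_g,\rho'_g]$ lies in a void class, so no $q\in Q_g$ has $\rho_g/n^3\le|q|\le n^3\rho'_g$. Since $\sigma_g\in Q_g$ and $\sigma_g\le\rho_g$, it follows that $\sigma_g<\rho_g/n^3$.

The interval $I$ lies to the left of $k_g$. By property 2(b), the difference of two thresholds of $g$ is therefore within $2\sigma_g$ of an element of $Q_g$. Hence two thresholds differ either by less than $3\rho_g/n^3<\rho_g/2$ or by more than $\rho'_g$.

The values $u_g(A_\ell)$ span an interval of length at most $\rho'_g/8$. Thresholds outside this interval distinguish none of them. The thresholds inside it are less than $\rho_g/2$ apart, so by (4) each value lies above all of these or below all of these. Thus there are at most two equivalence classes at $g$.

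Suppose that $N>2^{|\mathcal A|}$. Then some $\ell<\ell'$ are equivalent at every gate. Put $k=\min A_\ell$. By induction on $g$, all gates have the same outputs on $x(\ell,k)$ as on $x(\ell',k)$. But $F^n$ is 1 on the first input and 0 on the second. Hence $N\le2^{|\mathcal A|}$, which proves (2). ∎

We now show that the wire length in Theorem 2.1 is optimal. The bound holds already for the number of connections that leave the inputs.

**Theorem 2.3.** *Every feedforward circuit for $P^n_{LR}$ with at most $s$ threshold gates, of any depth and with any real weights, has*
$$\Omega\Big(n\log\Big(2+\frac{n}{s^2\log n}\Big)\Big)$$
*edges from input variables to gates. The same lower bound holds for its total wire length.*

We show that if the inputs have small fan-out, all gates can be made constant while the function still depends on one variable. Making a threshold gate constant by letting some of its inputs outweigh the others is a standard step; see Impagliazzo et al. (1997) and Legenstein and Maass (2001). Here we cannot afford to lose a constant fraction of the positions for each gate. We therefore assign variables to all gates at once. The loss is then exponential only in the fan-out.

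**Proof:** The main work lies in the following statement.

**Claim.** *If $F^n$ is computed with $s$ gates and every input variable feeds at most $d\ge1$ of them, then $n=O(d^3\,8^d\,s^2\log n)$.*

We may assume $s\le n$. Set $K=2s$ and $R=\bigcup_gR_g$, so that $|R|\le8s^2$. For each gate $g$, apply property 3 to the list consisting of $\sigma_g$, the coefficients of $\theta_g$ (including $\theta_{g,0}$), and all *nonzero* $u_{g,i},v_{g,i}$ with $i\in R$. Call the resulting set $Q_g$.

A *slot* is a pair $(g,c)$ where $c$ is a class of gate $g$. The lists have total length at most $s(s+1)+2d|R|$, so the number of slots is
$$V=O(d\,s^2\log n).$$
Position $i$ *meets* the slot $(g,c)$ if $|u_{g,i}|\in c$. A position meets at most $d$ slots. They belong to different gates, and we order them by gate number.

Put $D=11d^24^d+1$. We derive a contradiction from the assumption
$$2^{-d}(n-8s^2)>DV.\tag{5}$$
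This proves the Claim.

**step 1: a dense set of positions.** Choose independent uniform signs $\varepsilon_g\in\{-1,1\}$. Keep a position $i\notin R$ if $\varepsilon_gu_{g,i}\ge0$ for all $g$. Each such position is kept with probability at least $2^{-d}$. By (5), we can fix the signs so that more than $DV$ positions are kept.

As long as some slot is met by at least one but fewer than $D$ remaining positions, delete those positions. This happens at most once per slot. So a nonempty set $E$ remains, and every slot met by $E$ is met by at least $D$ of its members. Let $k=\min E$.

**step 2: assignment of positions to gates.** The theorem of Beck and Fiala (1981) states the following. If every element of a finite set system lies in at most $d$ sets, then the elements can be colored with two colors so that in each set the two color counts differ by less than $2d$.

Put $E_0=E\setminus\{k\}$. For a slot $x$ and $r\in[d]$, let $S_{x,r}$ be the set of positions in $E_0$ whose $r$-th slot is $x$. Each position lies in at most $d$ of these sets. Passing twice to a color class in each round, we obtain sets $E_0\supseteq E_1\supseteq\dots\supseteq E_d$ with
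$$\Big|\,|S_{x,r}\cap E_j|-\tfrac14|S_{x,r}\cap E_{j-1}|\,\Big|\le2d\qquad\text{for all }x,r,j.\tag{6}$$
For each $r\in[d]$, assign every position in $E_{r-1}\setminus E_r$ to the gate of its $r$-th slot, if it has one. All other positions remain unassigned.

Let $x=(g,c)$ be a slot met by $E$. Among the positions that meet $x$, let $\operatorname{own}(x)$ count those assigned to $g$, and let $\operatorname{late}(x)$ count those assigned to later gates. Put $n_r=|S_{x,r}\cap E_{r-1}|$. A member of $S_{x,r}$ that is assigned to a later gate lies in $E_r$. So (6) gives
$$\operatorname{own}(x)\ge\sum_{r=1}^d\big(\tfrac34n_r-2d\big),\qquad\operatorname{late}(x)\le\sum_{r=1}^d\big(\tfrac14n_r+2d\big).$$
Iterating (6) yields $n_r\ge4^{1-d}|S_{x,r}|-3d$. Since $\sum_r|S_{x,r}|\ge D-1$, we conclude that
$$\operatorname{own}(x)-2\operatorname{late}(x)\ \ge\ \tfrac14\sum_rn_r-6d^2\ \ge\ 4^{-d}(D-1)-7d^2\ \ge\ 4.\tag{7}$$

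**step 3: a restriction.** Leave $a_k$ free, and also $a_i$ for every assigned position $i$. Set $b_k=1$. Choose independent uniform values for the $a_i$ with $i\in R$, $i>k$, and for the $b_j$ with $j\in R$, $j<k$. Let $\xi_g$ be the contribution of these random variables to gate $g$. Set all other variables to 0. Under this restriction $F^n$ equals $a_k$, and gate $g$ tests whether
$$\sum_{i\in E}u_{g,i}a_i\ \ge\ \tau_g(y):=\theta_g(y)-v_{g,k}-\xi_g .\tag{8}$$
By properties 2(a) and 1(b), and since $s\,2^s\,2^{-K}<1$, we can fix the random values so that $|\tau_g(y)|\ge\sigma_g/2$ for all $g$ and $y$.

**step 4: making the gates constant.** Treat the gates in order. When $g$ is reached, the earlier gates are constant and the variables assigned to them are fixed. So $\tau=\tau_g(y)$ is a fixed number. We set the variables assigned to $g$ so that $g$ becomes constant, whatever the values of $a_k$ and of the variables assigned to later gates. Let $\mu=\max_{i\in E}|u_{g,i}|$.

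**case 1: $\mu=0$ or $\mu<\sigma_g/(2n)$.** The left side of (8) is identically 0, or has absolute value less than $\sigma_g/2\le|\tau|$. The gate is already constant, and we set its variables arbitrarily.

**case 2: case 1 fails, and some $q\in Q_g$ has $\mu/n^2\le|q|\le n^2\mu$.** Then every class that meets $[\mu/n,\mu]$ is narrow. Let $[\lambda,2\lambda)$ be such a class whose slot is met by $E$. By (7), the variables of this class assigned to $g$ exceed those assigned to later gates by at least $4\lambda$ in total absolute weight. For the class of $\mu$, this surplus is at least $2\mu$. It pays for $a_k$, whose absolute weight is at most $\mu$, and for all variables of absolute weight below $\mu/n$, which total at most $\mu$.

Let $z_-$ and $z_+$ be the least and greatest possible contributions to (8) of the variables assigned to $g$. Let $f_-$ and $f_+$ be those of all other variables, including the fixed ones. We have just shown that $z_+-z_-\ge f_+-f_-$. If $z_++f_-\ge\tau$, choose the setting that gives $z_+$, and the gate is constantly 1. Otherwise $z_-+f_+\le z_++f_-<\tau$, and the setting that gives $z_-$ makes it constantly 0.

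**case 3: case 1 fails, and no $q\in Q_g$ has $\mu/n^2\le|q|\le n^2\mu$.** By (7), some variable assigned to $g$ has its absolute weight $w$ in the class of $\mu$. Either this class is narrow and $w>\mu/2$, or it is void and contains $[w,\mu]$. In both situations,
$$\text{no }q\in Q_g\text{ has }\ w/4\le|q|\le n^2\mu.\tag{9}$$
Since $\sigma_g\in Q_g$ and $\sigma_g\le2n\mu$, this forces $\sigma_g<w/4$.

Take $i\in E$ with $|u_{g,i}|=\mu$. If $i\ge k_g$, property 2(b) would give some $q\in Q_g$ with $3\mu/4\le|q|\le5\mu/4$, contrary to (9). Thus $k\le i<k_g$. Property 2(b) now applies to $v_{g,k}$ and shows that $\tau$ is within $\sigma_g$ of an element of $Q_g$. By (9), either $|\tau|<w/2$ or $|\tau|>n\mu$.

Set all variables assigned to $g$ to 1. By step 1, the left side of (8) then always has sign $\varepsilon_g$ and absolute value between $w$ and $n\mu$. So it stays on one side of $\tau$, and the gate is constant.

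At the end all gates are constant, while $F^n$ equals the free variable $a_k$. This contradiction proves the Claim.

**Counting edges.** Let a circuit for $F^n$ have at most $s$ gates and $W$ edges leaving its inputs. The function depends on all its variables, so $W\ge2n$. Put $d=\lfloor2W/n\rfloor$. Fewer than $n/2$ positions have a variable that feeds more than $d$ gates. Set both variables of each such position to 0. This leaves a circuit for $F^{n'}$ with $n/2\le n'\le n$, to which the Claim applies. Hence $2+n/(s^2\log n)\le2^{O(d)}$. As $W\ge nd/2$, the bound on $W$ follows.

**From edges to length.** A gate with $j$ inputs occupies at least $j/2$ grid points. So the gates that read input variables occupy at least $W/2$ points. Each of these points is joined by a wire to another grid point, and the open disc of radius $1/2$ around it therefore contains wire of length at least $1/2$. The discs are disjoint, so the total wire length is at least $W/4$. ∎

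Theorems 2.1 and 2.3 together give the full tradeoff.

**Corollary 2.4.** *For $s\ge2\lceil\log n\rceil+1$, the least total wire length of a feedforward circuit for $P^n_{LR}$ with at most $s$ threshold gates is $\Theta(n\log(2+n/(s^2\log n)))$. In particular:*

*(a) For fixed $\epsilon>0$, it is $\Theta(n\log n)$ throughout the range $2\lceil\log n\rceil+1\le s\le n^{1/2-\epsilon}$.*

*(b) For every sufficiently large constant $c$, the least number of threshold gates that permits total wire length at most $cn$ is $\Theta(\sqrt{n/\log n})$.*

## 3 Discussion

The threshold circuit of Legenstein and Maass turns out to be optimal in two respects. Its number of gates is within $O(\log\log n)$ of the minimum, and its total wire length cannot be reduced by more than a constant factor even with $n^{1/2-\epsilon}$ gates. Threshold gates alone can reach linear total wire length, and they do so at $\Theta(\sqrt{n/\log n})$ gates. The advantage of winner-take-all gates for this task is therefore logarithmic when only gates are counted, but polynomial when the total wire length has to be linear.

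The second order term in the number of gates remains open. So does the tradeoff for circuits of depth 2, for small weights, and for layouts whose input ports must lie on one line. The lower bounds proved here apply in all three settings, but the construction of Theorem 2.1 does not.
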